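# A SHORT PROOF OF THE CONDITIONAL LIMIT LAWS OF RANDOMIZED GCV CHOICES IN KERNEL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Girard (2010) showed that the accuracy of a cross-validated bandwidth can be estimated by repeatedly minimizing a randomized GCV criterion with the data held fixed. The method rests on two conditional central limit theorems, one for the randomized trace and one for its augmented version. Their setting is one-dimensional fixed-design regression with a second order kernel, iid errors, and a twice continuously differentiable mean and design density.

We give a self-contained proof of both theorems in this setting, for all the criteria and the whole bandwidth range of the original statements. A single Sobolev norm, bounded by a variance computation, supplies the uniform control of the criteria. The only limit theorem used is Lyapunov's. The proof needs only four moments, a kernel with a Lipschitz derivative, and a pilot bandwidth whose ratio to the optimal one tends to 1 in probability.

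*Key words:* $C_L$ criterion, Conditional central limit theorem, Generalized cross-validation, Kernel regression, Randomized trace, Sobolev inequality.

## 1. Introduction

A bandwidth chosen by cross-validation (CV), by generalized cross-validation (GCV; Craven and Wahba (1979)) or by the $C_L$ criterion of Mallows (1973) approaches the best bandwidth slowly. For second order kernels, Härdle, Hall and Marron (1988), hereafter HHM, proved that the relative error is asymptotically normal and of order $n^{-1/10}$; see also Rice (1984). Girard (1998) extended this to nonequispaced designs and to the randomized criteria of Girard (1989).

Girard (2010) then showed that the spread of the randomized choices, for one fixed data set, reveals the size of this error. His argument builds on the lemmas of HHM and Girard (1998). The purpose of this article is to replace that whole chain by one elementary proof.

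### 1.1. Background and definitions

We observe $y_i=m(x_i)+\varepsilon_i$ at $x_i=F^{-1}((i-\frac12)/n)$, $i=1,\dots,n$, where $F$ is a distribution function on $[0,1]$ with known density $f$. The errors have variance $\sigma^2$. Given a kernel $K$ and a weight function $u$, write $f_i=f(x_i)$, $u_i=u(x_i)$ and

$$[A_h]_{ij}=\frac1{nhf_i}K\Big(\frac{x_i-x_j}h\Big),\qquad \langle \mathbf a,\mathbf b\rangle=\frac1n\sum_i u_ia_ib_i,\qquad \|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle .$$

The loss, the risk and the mean squared residual are

$$\Delta(h)=\|A_h\mathbf y-\mathbf m\|^2,\qquad M(h)=E\Delta(h),\qquad S(h)=\|\mathbf y-A_h\mathbf y\|^2 .$$

Let $\hat h_0$ minimize $\Delta$ and let $h_0$ minimize $M$.

Let $\boldsymbol\varepsilon^*$ be a simulated noise vector with variance $\sigma^2$, and let $g$ be a pilot bandwidth. The exact, randomized and augmented-randomized penalties, with their normalizers, are

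$$\begin{aligned}
p(h)&=E\langle\boldsymbol\varepsilon,A_h\boldsymbol\varepsilon\rangle=\frac{\sigma^2K(0)}{nh}\,\frac1n\sum_i\frac{u_i}{f_i}, & d&=E\|\boldsymbol\varepsilon\|^2,\\
p_{\rm R}(h)&=\langle\boldsymbol\varepsilon^*,A_h\boldsymbol\varepsilon^*\rangle, & d_{\rm R}&=\|\boldsymbol\varepsilon^*\|^2,\\
p_{\rm AR}(h)&=p_{\rm R}(h)+\langle\boldsymbol\varepsilon^*,(A_h-I)A_g\mathbf y\rangle, & d_{\rm AR}&=\|\boldsymbol\varepsilon^*\|^2 .
\end{aligned}$$

Each pair $(p_\bullet,d_\bullet)$ gives a $C_L$ criterion and a family of GCV-type criteria,

$$S+2p_\bullet\qquad\text{and}\qquad S\,\Xi(p_\bullet/d_\bullet). \tag{1.1}$$

Here $\Xi$ is continuous near 0 with $\Xi(t)=1+2t+O(t^2)$. GCV itself has $\Xi(t)=(1-t)^{-2}$.

We write $\hat h$, $\hat h_{\rm R}$ and $\hat h_{\rm AR}$ for a minimizer of any criterion (1.1) built from $p$, $p_{\rm R}$ and $p_{\rm AR}$ respectively. We also allow $\hat h$ to minimize

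$${\rm CV}(h)=\frac1n\sum_i u_i\,\frac{(y_i-[A_h\mathbf y]_i)^2}{(1-[A_h]_{ii})^2}.$$

### 1.2. Outline of the proof and structure of the article

Section 2 states the result. The idea of the proof is that, up to a term free of $h$, every criterion has the form

$$\bar M(h)+Z(h)+O_P(\rho^{3/2}),\qquad \rho=\rho(h):=\frac1{nh}+h^4 .$$

Here $\bar M$ is a smooth substitute for the risk (Section 3), and $Z$ collects the linear and quadratic noise terms.

The variances of $Z$ and of its first two derivatives in $\log h$ are $O(\rho/n)$. Integrating this bound controls a Sobolev norm of $Z$, which is enough to linearize the minimizer (Section 4). Near the optimum the remainder is $O_P(n^{-6/5})$, while the relevant variations of the criterion are of order $n^{-1}$. The remainder can therefore be discarded without being differentiated.

Section 5 checks that all the criteria have this form. Section 6 proves normality by cutting the sample into independent blocks.

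### 1.3. Comparison with earlier proofs

For the randomized trace, Girard (2010) imports two linearizations and a limit theorem for quadratic forms from Girard (1998). For the augmented trace he sketches a further linearization along the lines of HHM. That route expands the equation "derivative of the criterion $=0$". It uses moments of all orders, a partitioning argument for uniformity, and a preliminary polynomial rate for the bandwidths.

Benhenni, Girard and Louhichi (2022) treat the non-randomized selectors under martingale difference errors with more than 16 moments, for $h\asymp n^{-1/5}$. They use chaining, separate maximal bounds for the criteria and their first two derivatives, and a martingale central limit theorem.

The proof below uses none of these steps, and no lemma from these papers. Several of its ingredients are known:

- The splitting of the noise into linear and quadratic parts, the form of the representations (6.1), and the handling of $o_P(1)$ terms under conditioning come from Girard (2010).
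- Uniform bounds from the second moments of a process and of its derivative are classical. The closest use we know is by Lee, Ryu, Lee and Jeon (2026, proof of Theorem 4.1). They also work with the logarithmic derivative, and obtain first order consistency of cross-validated bandwidths on manifolds.
- Comparing a minimizer with the vertex of an approximating parabola is standard in M-estimation (van der Vaart (1998), proof of Theorem 5.23).
- Blocking goes back to Bernstein (1927). General limit theorems for quadratic forms are in de Jong (1987).

Our contribution is to arrange these so that one norm gives consistency, the rate, the linearization and the removal of the random pilot, for all the selectors together.

## 2. Statement of results

We make the following assumptions.

a) The sequences $(\varepsilon_i)$ and $(\varepsilon_i^*)$ are independent of each other. Each is iid with mean 0, variance $\sigma^2>0$ and a finite fourth moment. Their laws may differ.

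b) $K$ is even and compactly supported, has a Lipschitz derivative, and satisfies $\int K=1$ and $\int x^2K>0$.

c) $m$ and $f$ are $C^2[0,1]$.

d) $u\ge0$ is $C^1$ with compact support in $(0,1)$, and $f>0$ on this support.

All minimizers are measurable and are taken over $H_n=[n^{-1+\alpha},n^{-\alpha}]$, for a fixed $\alpha\in(0,1/5)$. Their definition on events of vanishing probability is immaterial.

Put $L(x)=-xK'(x)$, $\gamma=(\int x^2K)\,(mf)''/f$, and

$$C_1=\sigma^2\!\int\! u\!\int\! K^2,\qquad C_2=\int\gamma^2uf,\qquad C_0=(C_1/C_2)^{1/5},\qquad C_3=5C_1/C_0^3,$$

$$B^2=4C_0^2\sigma^2\!\int\!\gamma^2u^2f,\qquad V_1=\frac{8\sigma^4}{C_0^3}\!\int\!(K*K-K*L)^2\!\int\! u^2,\qquad V_2=\frac{8\sigma^4}{C_0^3}\!\int\! L^2\!\int\! u^2 .$$

These are the constants of Girard (2010). As there, the definition of $C_0$ requires $C_2>0$, which we assume.

**Theorem 2.1.** *Assume a)–d) and $C_2>0$. Then:*

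*(i)* $\mathcal L\big(C_3n^{3/10}(\hat h-\hat h_0)\big)\to\mathcal N(0,B^2+V_2)$.

*(ii)* $\mathcal L\big(C_3n^{3/10}(\hat h_{\rm R}-\hat h)\,\big|\,\mathbf y\big)\to\mathcal N(0,V_2)$ *in probability.*

*(iii) If the pilot $g$, random or not, satisfies $g/h_0\to1$ in probability, then*

$$\mathcal L\big(C_3n^{3/10}(\hat h_{\rm AR}-\hat h)\,\big|\,\mathbf y\big)\to\mathcal N\big(0,B^2+V_2+\tfrac12V_1\big)\quad\text{in probability.}$$

*The choice $g=\hat h$ satisfies this condition.*

In (ii) and (iii), the convergence is that of the conditional distribution function at each point.

Parts (ii) and (iii) contain Theorems 2.2 and 4.1 of Girard (2010). Those assume all moments finite, $K''$ Hölder continuous, $\Xi''$ bounded near 0 and, for the pilot, $g/h_0-1=O_P(n^{-\epsilon})$. Part (i), due to HHM and Girard (1998), is the law one wishes to estimate. It comes out of the same proof.

## 3. A smooth substitute for the risk

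From now on $n$ is large, and $C$ denotes constants independent of $n$, $h$ and the indices. Order symbols are uniform over $H_n$. For instance, $X=O_P(\rho)$ means $\sup_{H_n}|X|/\rho=O_P(1)$. We put $D=h\,d/dh$, with second derivatives understood almost everywhere. Note that

$$\rho\ge n^{-4/5},\qquad \sup_{H_n}\rho\to0,\qquad |D\rho|\le4\rho .$$

Fix a compact neighborhood $J\subset(0,1)$ of the support of $u$ on which $f>0$. Since $\sup H_n\to0$, only the rows of $A_h$ and $A_g$ with $x_i\in J$ enter the criteria. We set the other rows to zero. We do the same for the corresponding coordinates of the vectors $\boldsymbol\beta_h,\mathbf r_h,\boldsymbol\delta_h$ below.

Call $T=T_h$ a *band matrix* if

$$|T_{ij}|\le C(nh)^{-1}\,\mathbf 1\{|i-j|\le Cnh\}.$$

Such a matrix has bounded absolute row and column sums, and $\sum_jT_{ij}^2\le C/(nh)$. Sums, products and transposes of band matrices are band matrices.

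Let $A_h[\psi]$ be $A_h$ with $K$ replaced by $\psi$. Then $DA_h[\psi]=A_h[-\psi-x\psi']$, and in particular $DA_h=A_h[L-K]$. Since $|i-j|\le n|x_i-x_j|\max f$, the matrices $A_h$, $DA_h$ and $D^2A_h$ are band matrices.

The point $x_j$ lies in the $j$th of $n$ consecutive intervals of $F$-mass $1/n$. This gives the usual quadrature bound

$$\Big|\sum_j\phi(x_j)-n\int\phi f\Big|\le \text{total variation of }\phi . \tag{3.1}$$

By approximation, $n^{-1}\sum\phi(x_j)\to\int\phi f$ for every continuous $\phi$.

Let $\psi$ be even, Lipschitz and compactly supported. Then $\int\psi^2(z)f(x_i+hz)\,dz=f_i\int\psi^2+O(h^2)$, so (3.1) yields

$$\sum_jA_h[\psi]_{ij}^2=\frac1{nhf_i}\Big(\int\psi^2+O(\rho^{1/2})\Big),\qquad x_i\in J. \tag{3.2}$$

For $x\in J$ define

$$\beta_h(x)=\frac1{f(x)}\int K(z)\big[(mf)(x+hz)-(mf)(x)\big]dz .$$

Let $\boldsymbol\beta_h=(\beta_h(x_i))_i$ and

$$\bar M(h)=\frac{C_1}{nh}+\|\boldsymbol\beta_h\|^2 .$$

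**Lemma 3.1.** *On $J$, the estimation error $\boldsymbol\delta_h=A_h\mathbf y-\mathbf m$ satisfies*

$$\boldsymbol\delta_h=\boldsymbol\beta_h+A_h\boldsymbol\varepsilon+\mathbf r_h, \tag{3.3}$$

*where $\mathbf r_h$ is deterministic and the coordinates of $\mathbf r_h$ and $D\mathbf r_h$ are $O(1/(nh))$. For $k=0,1,2$, uniformly on $J$,*

$$D^k\beta_h=2^{k-1}h^2(\gamma+o(1)),\qquad D^k\bar M=(-1)^k\frac{C_1}{nh}+4^{k-1}h^4(C_2+o(1)). \tag{3.4}$$

*Finally,*

$$E\|A_h\boldsymbol\varepsilon\|^2=\frac{C_1}{nh}+O(\rho^{3/2}),\qquad M=\bar M+O(\rho^{3/2}). \tag{3.5}$$

Proof: For (3.3), apply (3.1) to $\phi(t)=\psi((x_i-t)/h)\,m(t)$, with $\psi=K$ and with $\psi=L-K$.

Both $\beta_h$ and $\partial_h\beta_h$ vanish at $h=0$, and

$$\partial_h^2\beta_h(x)=\frac1{f(x)}\int z^2K(z)(mf)''(x+hz)\,dz\to\gamma(x)$$

uniformly as $h\to0$. This gives the first part of (3.4). The second follows from the product rule and $n^{-1}\sum u_i\gamma(x_i)^2\to C_2$.

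The first part of (3.5) follows from (3.2) and $n^{-1}\sum u_i/f_i=\int u+O(1/n)$. The second follows from $M=\|\boldsymbol\beta_h+\mathbf r_h\|^2+E\|A_h\boldsymbol\varepsilon\|^2$. ■

By (3.4), $\bar M\asymp\rho$, and $D\bar M$ is increasing and changes sign on $H_n$. Its zero $h_1$ satisfies

$$h_1\sim C_0n^{-1/5},\qquad n^{4/5}D^2\bar M(h_1)\to\lambda:=5C_1/C_0=C_3C_0^2 .$$

## 4. Second moments suffice to locate a minimizer

Let $j\in\{1,2\}$. For a function $Z$ on $H_n$ with $D^{j-1}Z$ absolutely continuous, define the norm

$$N_j(Z)=\Big(\sum_{k=0}^j\int_{H_n}\Big(\frac{D^kZ}{\rho}\Big)^2\frac{dh}h\Big)^{1/2}.$$

**Lemma 4.1.** *For $k<j$ we have $|D^kZ|\le C\rho\,N_j(Z)$ on $H_n$. If $Z$ is random and*

$$E(D^kZ)^2\le C\rho/n\qquad(0\le k\le j), \tag{4.1}$$

*then $EN_j(Z)^2\le Cn^{-1/5}$.*

Proof: On an interval of length at least 1, averaging $\phi(s)^2\le\phi(t)^2+2\int|\phi\phi'|$ over $t$ gives $\sup\phi^2\le\int(2\phi^2+\phi'^2)$. Apply this to $\phi=D^kZ/\rho$ in the variable $\log h$, and use $|D\rho|\le4\rho$. For the second claim,

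$$EN_j(Z)^2\le C\int_{H_n}\frac{dh}{nh\rho}\le C\int_0^\infty\frac{dh}{1+nh^5}\le Cn^{-1/5}.\qquad■$$

Write $Q\simeq\tilde Q$ if $Q-\tilde Q$ is $O_P(\rho^{3/2})$ plus a random term free of $h$. Define the linear functional

$$\Lambda Z=C_0^{-1}n^{9/10}DZ(h_1).$$

By Lemma 4.1,

$$|\Lambda Z|\le Cn^{1/10}N_2(Z). \tag{4.2}$$

**Lemma 4.2.** *Suppose that $Q\simeq\bar M+Z$ with $N_2(Z)=O_P(n^{-1/10})$. Then any minimizer $\tilde h$ of $Q$ over $H_n$ satisfies*

$$C_3n^{3/10}(\tilde h-h_1)=-\Lambda Z+o_P(1).$$

Proof: Remove from $Q$ the term free of $h$, and write $h=h_1e^s$. By Lemma 4.1 and (3.4), uniformly over $H_n$,

$$Q(h)=\frac{C_1}{nh_1}\Big(e^{-s}+\frac{e^{4s}}4\Big)(1+o_P(1)).$$

The function $e^{-s}+e^{4s}/4$ is strictly convex with its minimum at 0. Hence $Q(\tilde h)\le Q(h_1)$ forces $\tilde s:=\log(\tilde h/h_1)=o_P(1)$.

Now let $s=o_P(1)$ be any random sequence. Taylor's formula gives

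$$\bar M(h_1e^s)-\bar M(h_1)=\tfrac12(\lambda+o_P(1))\,n^{-4/5}s^2 .$$

For $|s|\le1$, the Cauchy–Schwarz inequality applied to the integral form of the Taylor remainder gives

$$|Z(h_1e^s)-Z(h_1)-s\,DZ(h_1)|\le Cn^{-4/5}|s|^{3/2}N_2(Z).$$

Put $s=n^{-1/10}t$. After multiplication by $n$, the last bound becomes $O_P(n^{-1/20})|t|^{3/2}$, and the $O_P(\rho^{3/2})$ term becomes $O_P(n^{-1/5})$. Thus

$$n\big[Q(h_1e^s)-Q(h_1)\big]=\tfrac12\lambda t^2+C_0(\Lambda Z)\,t+o_P(1)(1+t^2). \tag{4.3}$$

The parabola has its vertex at $t_0=-C_0\Lambda Z/\lambda$, which is $O_P(1)$ by (4.2). Apply (4.3) at $\tilde t=n^{1/10}\tilde s$ and at $t_0$, and subtract. Since $\tilde h$ minimizes $Q$,

$$\tfrac12\lambda(\tilde t-t_0)^2\le o_P(1)(1+\tilde t^2+t_0^2)\le o_P(1)\big(1+(\tilde t-t_0)^2\big).$$

Therefore $\tilde t=t_0+o_P(1)$, and $n^{3/10}(\tilde h-h_1)=C_0t_0+o_P(1)=-\Lambda Z/C_3+o_P(1)$. ■

By (3.5) we may take $Q=M$ and $Z=0$, which gives $h_0/h_1\to1$. So the condition on the pilot in Theorem 2.1 is equivalent to $g/h_1\to1$ in probability. We assume it whenever $g$ appears.

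## 5. All the criteria have the required form

Define the following functions of $h$:

$$\ell=\langle\boldsymbol\varepsilon,\boldsymbol\beta_h\rangle,\qquad q=\langle\boldsymbol\varepsilon,A_h\boldsymbol\varepsilon\rangle-p,\qquad Y_\theta=\langle\boldsymbol\varepsilon^*,(A_h-I)\boldsymbol\delta_\theta\rangle,$$

$$Z_0=2\langle\boldsymbol\beta_h,A_h\boldsymbol\varepsilon\rangle+\|A_h\boldsymbol\varepsilon\|^2-E\|A_h\boldsymbol\varepsilon\|^2 .$$

Let $\ell^*,q^*$ be $\ell,q$ with $\boldsymbol\varepsilon^*$ in place of $\boldsymbol\varepsilon$. In $Y_\theta$, the operator $D$ acts on $h$ only.

**Lemma 5.1.** *The $N_2$ norms of $Z_0,\ell,q,\ell^*,q^*$ and $Y_{h_1}$ are $O_P(n^{-1/10})$, and*

$$N_2(Y_g-Y_{h_1})=o_P(n^{-1/10}).$$

*Moreover, $\langle\boldsymbol\varepsilon,\mathbf r_h\rangle$ and $\langle\boldsymbol\varepsilon^*,\mathbf r_h\rangle$ are $O_P(\rho^{3/2})$.*

Proof: Let $\boldsymbol\xi$ be $\boldsymbol\varepsilon$ or $\boldsymbol\varepsilon^*$. Let $T$ be a band matrix and $\mathbf v$ a deterministic vector with coordinates $O(\rho^{1/2})$. The variables $\xi_i^2-\sigma^2$ and $\xi_i\xi_j$ $(i<j)$ are orthogonal, so

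$${\rm var}\Big(\frac{\boldsymbol\xi^TT\boldsymbol\xi+\mathbf v^T\boldsymbol\xi}n\Big)\le\frac C{n^2}\Big(\sum_{i,j}T_{ij}^2+\sum_iv_i^2\Big)\le\frac{C\rho}n .$$

By (3.4) and the product rule, $Z_0,\ell,q,\ell^*,q^*$ and their first two $D$-derivatives are centered forms of this kind. So are $\rho^{-1/2}\langle\boldsymbol\xi,\mathbf r_h\rangle$ and its first $D$-derivative. Lemma 4.1, with $j=2$ and $j=1$ respectively, gives all the claims not involving $Y$.

Next, fix a nonrandom $\theta$ with $|\log(\theta/h_1)|\le1$. By Lemma 3.1, the coordinates of $\boldsymbol\delta_\theta$ and $\theta\partial_\theta\boldsymbol\delta_\theta$ have second moments at most

$$C\rho(\theta)\le Cn^{-4/5}\le C\rho(h).$$

This bound survives multiplication by $D^k(A_h-I)$, $k\le2$, whose absolute row sums are bounded. For any random $\mathbf v$ independent of $\boldsymbol\varepsilon^*$,

$$E\langle\boldsymbol\varepsilon^*,\mathbf v\rangle^2=\sigma^2n^{-2}\sum_i u_i^2Ev_i^2 .$$

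Hence $Y_\theta$ and $\theta\partial_\theta Y_\theta$ satisfy (4.1) with $j=2$, uniformly in $\theta$. This settles $Y_{h_1}$.

Finally, fix $\eta\in(0,1]$. The event $|\log(g/h_1)|\le\eta$ has probability tending to 1, and on it

$$N_2(Y_g-Y_{h_1})\le\int_{h_1e^{-\eta}}^{h_1e^{\eta}}N_2(\theta\partial_\theta Y_\theta)\,\frac{d\theta}\theta .$$

The right side does not involve $g$, and its mean is at most $C\eta n^{-1/10}$. Since $\eta$ is arbitrary, Markov's inequality concludes the proof. ■

**Lemma 5.2.** *Let $Q,Q_{\rm R},Q_{\rm AR}$ be any of the criteria defining $\hat h,\hat h_{\rm R},\hat h_{\rm AR}$. Then*

$$\Delta\simeq\bar M+Z_0,\qquad Q\simeq\Delta-2(\ell+q),\qquad Q_{\rm R}\simeq Q+2q^*,\qquad Q_{\rm AR}\simeq Q+2(\ell^*+q^*+Y_g).$$

Proof: By Lemmas 4.1 and 5.1, the noise terms in this display are all $O_P(\rho)$. By (3.5),

$$\|\boldsymbol\beta_h+A_h\boldsymbol\varepsilon\|^2=\bar M+Z_0+O(\rho^{3/2})=O_P(\rho).$$

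Since $\|\mathbf r_h\|=O(\rho)$, (3.3) gives $\Delta=\bar M+Z_0+O_P(\rho^{3/2})$.

*The $C_L$ criteria.* We have $S=\|\boldsymbol\varepsilon-\boldsymbol\delta_h\|^2$, and $A_g\mathbf y=\mathbf m+\boldsymbol\delta_g$ on $J$. This gives the identities

$$\begin{aligned}
S+2p&=\|\boldsymbol\varepsilon\|^2+\Delta-2(\ell+q)-2\langle\boldsymbol\varepsilon,\mathbf r_h\rangle,\\
p_{\rm R}&=p+q^*,\\
p_{\rm AR}&=p+q^*+\ell^*+Y_g+\langle\boldsymbol\varepsilon^*,\mathbf r_h\rangle .
\end{aligned}$$

With Lemma 5.1, they prove the claim for the three criteria $S+2p_\bullet$.

*The GCV-type criteria.* The same identities show that $p_\bullet=O_P(\rho)$ and $S=\|\boldsymbol\varepsilon\|^2+O_P(\rho)$. By Chebyshev's inequality, $\|\boldsymbol\varepsilon\|^2$ and $d_\bullet$ equal $d+O_P(n^{-1/2})$. Also $d\to\sigma^2\int uf>0$ and $n^{-1/2}\le\rho^{1/2}$. Hence

$$S=d+O_P(\rho^{1/2}), \tag{5.1}$$

and

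$$S\,\Xi(p_\bullet/d_\bullet)-(S+2p_\bullet)=2p_\bullet\,(S/d_\bullet-1)+O_P(\rho^2)=O_P(\rho^{3/2}).$$

*Ordinary cross-validation.* Since $[A_h]_{ii}=K(0)/(nhf_i)=O(\rho)$ on $J$,

$${\rm CV}=S+\frac{2K(0)}{nh}\tilde S+O_P(\rho^2),$$

where $\tilde S$ is $S$ with the weight $u/f$ in place of $u$. This weight also satisfies our assumptions, so (5.1) gives $\tilde S=\sigma^2n^{-1}\sum u_i/f_i+O_P(\rho^{1/2})$. Thus ${\rm CV}=S+2p+O_P(\rho^{3/2})$. ■

## 6. Conditional normality from independent blocks

**Lemma 6.1.** *Let $(\boldsymbol\xi,\boldsymbol\zeta)$ be $(\boldsymbol\varepsilon^*,\boldsymbol\varepsilon)$ or $(\boldsymbol\varepsilon,\boldsymbol\varepsilon^*)$, and let*

$$W=\sum_ic_i\xi_i+\sum_{i\ne j}a_{ij}\xi_i\xi_j+\sum_{i\ne j}b_{ij}\xi_i\zeta_j,$$

*with deterministic coefficients satisfying*

$$|c_i|\le Cn^{-1/2},\qquad |a_{ij}|+|b_{ij}|\le Cn^{-9/10}\,\mathbf 1\{|i-j|\le Cn^{4/5}\}.$$

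*If ${\rm var}\,W\to v>0$, then $\mathcal L(W+R\mid\boldsymbol\zeta)\to\mathcal N(0,v)$ in probability, for any $R=o_P(1)$.*

Proof: For each $\eta>0$, the mean of $P(|R|>\eta\mid\boldsymbol\zeta)$ tends to 0. As the limit law is continuous, $o_P(1)$ terms may therefore be ignored.

Cut $\{1,\dots,n\}$ into $O(n^{1/10})$ consecutive blocks of length at most $n^{9/10}$. At most $O(n^{1/10}n^{8/5})$ nonzero terms of $W$ involve two different blocks. The monomials $\xi_i$, $\xi_i\xi_j$ $(i<j)$ and $\xi_i\zeta_j$ are orthogonal, so the sum of these terms has variance $O(n^{-1/10})$. Discard them. What remains is $\sum_\nu W_\nu$, where $W_\nu$ involves only the variables of block $\nu$, and $\sum_\nu EW_\nu^2\to v$.

We claim that $EW_\nu^4=O(n^{-1/5})$. It suffices to treat each of the three sums in $W_\nu$ separately. In the expansion of a fourth power, a product has mean zero unless each of its indices occurs at least twice. All the means are bounded, since no variable has an exponent above 4.

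- For the linear sum, $O(n^{9/5})$ products remain, each with coefficient $O(n^{-2})$.
- For a double sum, view the four pairs $(i,j)$ as the edges of a multigraph without loops. Every degree is at least 2, so there are at most four vertices and at most two components. One vertex of each component can be chosen in at most $n^{9/10}$ ways, and every other vertex in $O(n^{4/5})$ ways. So $O(n^{9/5}n^{8/5})$ products remain, each with coefficient $O(n^{-18/5})$.

This proves the claim, and so $\sum_\nu EW_\nu^4\to0$.

Given $\boldsymbol\zeta$, the $W_\nu$ are independent and centered. Their conditional variances are independent random variables, because each depends on one block of $\boldsymbol\zeta$. The sum of these conditional variances thus has variance at most $\sum_\nu EW_\nu^4$. Consequently,

$$\sum_\nu E(W_\nu^2\mid\boldsymbol\zeta)\to v,\qquad \sum_\nu E(W_\nu^4\mid\boldsymbol\zeta)\to0\qquad\text{in probability.}$$

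Every subsequence has a further subsequence along which both limits hold almost surely. Along it, Lyapunov's theorem applies conditionally on $\boldsymbol\zeta$. ■

**Proof of Theorem 2.1:** By Lemmas 5.1 and 5.2, Lemma 4.2 applies to $\Delta,Q,Q_{\rm R}$ and $Q_{\rm AR}$. In particular $\hat h/h_0\to1$ in probability, so $g=\hat h$ is an admissible pilot. Subtract the resulting representations, and replace $\Lambda Y_g$ by $\Lambda Y_{h_1}$ using (4.2) and Lemma 5.1:

$$\begin{aligned}
C_3n^{3/10}(\hat h-\hat h_0)&=2\Lambda(\ell+q)+o_P(1),\\
C_3n^{3/10}(\hat h_{\rm R}-\hat h)&=-2\Lambda q^*+o_P(1),\\
C_3n^{3/10}(\hat h_{\rm AR}-\hat h)&=-2\Lambda(\ell^*+q^*+Y_{h_1})+o_P(1).
\end{aligned} \tag{6.1}$$

*The coefficients.* From here on $h=h_1$. With $\tau=2C_0^{-1}n^{-1/10}$, put

$$c_i=\tau u_iD\beta_h(x_i),\qquad a_{ij}=\tau u_i[DA_h]_{ij},\qquad b_{ij}=\tau u_i[(DA_h)A_h]_{ij}.$$

These satisfy the bounds of Lemma 6.1. We claim that

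$$2\Lambda\ell^*=\sum_ic_i\varepsilon_i^*,\qquad 2\Lambda q^*=\sum_{i\ne j}a_{ij}\varepsilon_i^*\varepsilon_j^*+o_P(1),\qquad 2\Lambda Y_{h_1}=\sum_{i\ne j}b_{ij}\varepsilon_i^*\varepsilon_j+o_P(1), \tag{6.2}$$

and likewise for $\ell$ and $q$. The omitted diagonal terms are centered and have total variance $O(n\cdot n^{-9/5})$. The only other omitted term is

$$\tau\sum_iu_i\varepsilon_i^*\,[(DA_h)(\boldsymbol\beta_h+\mathbf r_h)]_i .$$

Let $u_i\neq0$. For $|x_j-x_i|\le Ch$, Lemma 3.1 gives $[\boldsymbol\beta_h+\mathbf r_h]_j=\frac12h^2(\gamma(x_i)+o(1))$. Row $i$ of $DA_h$ has a bounded absolute sum, and by (3.1) its signed sum tends uniformly to $\int(L-K)=0$. Hence $[(DA_h)(\boldsymbol\beta_h+\mathbf r_h)]_i=o(h^2)$, and the omitted term has variance $o(\tau^2nh^4)=o(1)$. This proves (6.2).

*The variances.* By (3.4),

$$\sigma^2\sum_ic_i^2\to4C_0^2\sigma^2\int\gamma^2u^2f=B^2 .$$

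By (3.2), for any even, Lipschitz, compactly supported $\psi$,

$$\tau^2\sum_{i\ne j}u_i^2A_h[\psi]_{ij}^2\to\frac4{C_0^3}\int u^2\int\psi^2 . \tag{6.3}$$

For $a_{ij}$ take $\psi=L-K$. Integration by parts gives $\int KL=\frac12\int K^2$, so $\int\psi^2=\int L^2$. Since $u/f$ is uniformly continuous, $a_{ji}=a_{ij}+o(n^{-9/10})$ within the band. The second sum in (6.2) therefore has variance

$$\sigma^4\sum_{i<j}(a_{ij}+a_{ji})^2=2\sigma^4\sum_{i\ne j}a_{ij}^2+o(1)\to V_2 .$$

For $b_{ij}$, let $u_i\ne0$ and apply (3.1) to $\phi(t)=(L-K)(\frac{x_i-t}h)\,K(\frac{t-x_j}h)/f(t)$. This gives

$$[(DA_h)A_h]_{ij}=A_h[(L-K)*K]_{ij}+O((nh)^{-2}),$$

and both entries vanish when $|i-j|>Cnh$. By (6.3), the third sum in (6.2) has variance $\sigma^4\sum_{i\ne j}b_{ij}^2\to\frac12V_1$.

The three sums are orthogonal. So the three lines of (6.1) have the form treated in Lemma 6.1, with $v$ equal to $B^2+V_2$, $V_2$ and $B^2+V_2+\frac12V_1$ respectively. For (i), take $\boldsymbol\xi=\boldsymbol\varepsilon$ and integrate out the conditioning. For (ii) and (iii), take $\boldsymbol\xi=\boldsymbol\varepsilon^*$ and note that conditioning on $\boldsymbol\varepsilon$ is the same as conditioning on $\mathbf y$. ■

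## 7. Further remarks

The following consequences, both due to Girard (2010), now hold under the assumptions of Theorem 2.1(iii).

**Remark 7.1.** *Estimating the accuracy.* Let $s_{\rm R}$ and $s_{\rm AR}$ be the conditional interquartile ranges of $\hat h_{\rm R}$ and $\hat h_{\rm AR}$, divided by that of $\mathcal N(0,1)$. The limiting distribution functions are continuous and strictly increasing, so the conditional quantiles converge. Hence

$$n^{3/5}\Big(s_{\rm AR}^2-\frac{V_1}{2V_2}s_{\rm R}^2\Big)\to\frac{B^2+V_2}{C_3^2}\quad\text{in probability.}$$

The limit is the asymptotic variance of $n^{3/10}(\hat h-\hat h_0)$, and $V_1/V_2$ depends only on $K$. This is the bias correction of his Theorem 5.1.

**Remark 7.2.** *Excess of the criterion.* In Lemma 4.2, let $h'=h_1+O_P(n^{-3/10})$. Then (4.3) gives

$$n\,[Q(h')-Q(\tilde h)]=\frac1{2C_3}\big(C_3n^{3/10}(h'-\tilde h)\big)^2+o_P(1).$$

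Take for $Q$ the criterion defining $\hat h$, and $h'=\hat h_{\rm R}$ or $\hat h_{\rm AR}$. The conditional law of the left side then tends in probability to that of $v\chi_1^2/(2C_3)$, where $v$ is the variance in (ii) or (iii). This is his Theorem 7.2.
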